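# SHARP BOUNDS ON LONG-TERM TREATMENT EFFECTS WITHOUT LATENT UNCONFOUNDEDNESS

Claude

*Autonomous unpublished manuscript*

Standard estimators that combine a short-term experiment with long-term observational data assume that the short-term outcomes absorb all confounding. This paper determines how wrong they can be under a sign restriction alone: selection into treatment moves in the same direction with every potential outcome. The usual estimand is one endpoint of the identified set, and we find the other. For binary outcomes and for distribution functions, it is given by a discounted shortest-path problem in two identified functions, and it has a closed form when there is one short-term outcome. It requires no sensitivity parameter, exclusion restriction or completeness condition. The solution shows when the data imply latent unconfoundedness, and it is the sharp nonparametric counterpart of coefficient-stability bounds. We construct a confidence interval that is valid in finite samples, approaches the identified set at the minimax rate, and allows the short-term outcomes to be selected with the data.

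*Keywords and phrases:* Long-term Treatment Effects, Partial Identification, Coefficient Stability.

## 1. Introduction

Outcomes such as graduation, employment and survival arrive years after an experiment begins. Athey, Chetty and Imbens (2020) propose a way to learn about them sooner. They compare short-term outcomes across an experiment and a confounded observational sample, and use the discrepancy to correct the long-term outcomes recorded in the latter. Their key assumption, latent unconfoundedness, says that selection is unrelated to the long-term potential outcome once the short-term potential outcomes are fixed.

Chen and Ritzwoller (2021) derive the efficiency bound for this model and show that the model has no locally testable restrictions. They leave open how to assess the assumption, how to choose the short-term outcomes, and how to proceed when they are selected from a long list. These questions matter because the assumption is fragile. Suppose that ability drives selection, test scores and graduation. If test scores are noisy, latent unconfoundedness typically fails, even though the outcomes share their only confounder. The efficiency bound says nothing about the resulting bias.

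In this paper, we address the three questions under a qualitative assumption that covers this example: the probability of treatment is monotone in the short-term and long-term potential outcomes jointly. Section 2 sets up the model. The usual estimand is the inner endpoint of the identified set, and adding a short-term outcome can only move it toward the truth.

Section 3 finds the outer endpoint. Selection on the long-term outcome leaves a trace in every short-term outcome that predicts it, and monotonicity prevents that trace from being cancelled. The experiment measures the trace. Theorem 3.1 determines everything that these measurements imply, for any number of short-term outcomes, and Theorem 3.2 gives a closed form. In a Gaussian special case, the sharp bound equals a familiar coefficient-stability formula. Section 4 treats inference. The outer endpoint cannot be estimated at the root-$n$ rate, and we find the optimal rate, including its logarithmic factor.

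The closest earlier work is D'Haultfœuille (2010), who introduces this pair of monotonicity conditions in a sample selection problem. The inner bound is his, and is a conditional version of a bound of Manski and Pepper (2000). He also obtains an outer bound in a special case: some weight depending on the outcome alone must reproduce the data, and the function being averaged must be a conditional mean, given the outcome, of an increasing function of the auxiliary variable. With a binary outcome, the first requirement says that a certain observable curve is exactly a straight line. We need neither requirement. Linear and Gaussian relatives of the bounds appear in Frisch (1934), Little (1994), Altonji, Elder and Taber (2005) and Oster (2019). To our knowledge, the general sharp bound and the minimax theory are new.

Other work on long-term effects replaces latent unconfoundedness with equi-confounding, proxy or measurement assumptions (Ghassami et al., 2022; Imbens et al., 2022; Kawato, 2026), or studies noisy surrogates in linear models (Lal, Imbens and Hull, 2026). Park and Sasaki (2024) order the latent unconfoundedness and equi-confounding estimands. Obradović (2024) derives bounds from restrictions on the regression of long-term on short-term potential outcomes.

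Section 5 lists the remaining limitations. All proofs are in Appendix A.

## 2. Problem Formulation

### 2.1. Notation

Vectors are ordered coordinatewise, and "increasing" means nondecreasing. We write $\rho Q$ for the measure with density $\rho$ with respect to $Q$.

A positive density $f$ with respect to a product measure is *affiliated* if $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$. We use two standard facts (Karlin and Rinott, 1980; Milgrom and Weber, 1982).

- **(P1)** Marginals of an affiliated density are affiliated.
- **(P2)** Let $Z$ be affiliated, let $g\ge0$ be increasing, and let each $I_j$ be an interval or a point. Then $\mathbb E[g(Z)\mid Z_j\in I_j\text{ for all }j]$ is increasing in the endpoints of the $I_j$.

### 2.2. Data

Each unit has a binary treatment $W$, short-term potential outcomes $S(w)\in\mathbb R^d$ and long-term potential outcomes $Y(w)\in\mathbb R$. Write $S=S(W)$ and $Y=Y(W)$. The experimental sample ($G=0$) records $(W,S)$, and the observational sample ($G=1$) records $(W,S,Y)$. Both treatments occur in both samples. We suppress covariates; the identification results can be applied at each covariate value.

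### 2.3. Estimands and Identification

The estimand is $\tau_1=\mathbb E[Y(1)-Y(0)\mid G=1]$. We keep the first two assumptions of Chen and Ritzwoller (2021).

**Assumption 2.1** (Randomization). Given $G=0$, $W$ is independent of the potential outcomes.

**Assumption 2.2** (External Validity). $G$ is independent of the potential outcomes.

Define
$$q_w(s,y)=P(W=w\mid S(w)=s,\ Y(w)=y,\ G=1).$$
Latent unconfoundedness says that $q_w$ does not depend on $y$. We restrict only the direction of its dependence.

**Assumption 2.3** (Monotone Selection). The function $q_1$ is increasing and $q_0$ is decreasing in $(s,y)$. Both are almost surely positive and at least $1/\Gamma$, for a given $\Gamma\in(1,\infty]$.

Negative selection is handled by relabeling the treatments. The value $\Gamma=\infty$ is allowed except where stated. The last assumption concerns only observed variables.

**Assumption 2.4** (Observational Affiliation). Given $W=w$ and $G=1$, $(S,Y)$ has a positive affiliated density with finite marginals on a set $\mathcal S\times\mathcal Y$. Here $\mathcal S$ is a product of open intervals with Lebesgue measure and finite sets with counting measure, and $\mathcal Y$ carries a $\sigma$-finite measure $\nu$.

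**Remark 2.1.** Suppose that $W$ is independent of the potential outcomes given a confounder $U$ of any dimension, that $P(W=1\mid U)$ is increasing, and that $(U,S(w),Y(w))$ is affiliated. Then (P2) gives the monotonicity in Assumption 2.3. If $U$ is scalar, (P1) also gives the affiliation in Assumption 2.4. This covers conditionally independent outcomes with monotone likelihood ratios in $U$. Assumption 2.3 can fail if shocks to a short-term outcome that are unrelated to selection have a strong direct effect on $Y$.

From now on we fix an arm $w$. If $w=1$, we reverse the signs of all outcomes, so that $1/q_w$ is increasing in either case. The data identify the measures
$$Q=P(W=w,\ (S,Y)\in\cdot\mid G=1),\qquad F=P(S\in\cdot\mid W=w,\ G=0).$$
Let $Q_S$ be the $S$-marginal of $Q$, and let $r=dF/dQ_S$. Then $1/r$ is the latent propensity score of Chen and Ritzwoller (2021). Define
$$\mathcal R=\{\rho:\mathcal S\times\mathcal Y\to[1,\Gamma]\text{ increasing and Borel}:\ \rho Q\text{ has }S\text{-marginal }F\}.$$
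Let $\Theta$ be the set of absolutely convergent integrals $\int y\rho\,dQ$ with $\rho\in\mathcal R$. Under latent unconfoundedness, $\theta=\mathbb E[Y(w)\mid G=1]$ equals
$$\theta^{\rm LU}=\int \mathbb E_Q[Y\mid S=s]\,dF(s).$$

**Theorem 2.1.** *Suppose that Assumption 2.4 holds.*

1. *A pair of laws for $(S(0),Y(0))$ and $(S(1),Y(1))$ is compatible with the data and Assumptions 2.1 to 2.3 if and only if, in each arm, the law is $\rho Q$ for some $\rho\in\mathcal R$. The set $\mathcal R$ is nonempty if and only if $r$ exists and has an increasing version with values in $[1,\Gamma]$.*

2. *Suppose that $\mathcal R$ is nonempty and $\int|y|r\,dQ<\infty$. Then $\Theta$ is an interval with minimum $\theta^{\rm LU}$. If $\Gamma<\infty$, it has maximum*
$$\inf_\varphi\Big\{\int\varphi\,dF+\int(y-\varphi(s))\,dQ+(\Gamma-1)\sup_V\int_V(y-\varphi(s))\,dQ\Big\},\tag{2.1}$$
*where $\varphi$ ranges over bounded Borel functions of $s$ and $V$ over Borel sets with increasing indicators.*

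3. *Let $\Theta_J$ be the set obtained from the short-term outcomes indexed by $J$. If $J\subset J'$, then $\Theta_{J'}\subset\Theta_J$.*

The identified set for $\tau_1$ is therefore an interval. Its upper endpoint is the estimand of Chen and Ritzwoller (2021), and its length is the sum of the lengths of $\Theta$ in the two arms. By part 3, adding a short-term outcome never increases the bias of that estimand.

## 3. Sharp Bounds

We now compute the outer endpoint. In Sections 3.1 and 3.2, Assumptions 2.1 to 2.4 hold. We fix a threshold $t$ and write
$$\mu(s)=\mu_t(s)=Q(Y>t\mid S=s).$$
We suppose that $0<\mu<1$ and that $r$ and $\mu$ are continuous; continuity is automatic when $S$ is discrete. For a binary outcome, bounding $P(Y(w)>t\mid G=1)$ is the same as bounding $\theta$.

### 3.1. Any Number of Short-Term Outcomes

Consider a walk on $\mathcal S$ that may step from $s$ to any $u\le s$ or $u\ge s$. Each step has a cost and a discount factor, given in Table 1.

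| Step from $s$ to $u$ | Cost $c(s,u)$ | Discount $D(s,u)$ |
|---|---|---|
| $u\le s$ | $\dfrac{r(s)-r(u)}{\mu(s)}$ | $\dfrac{\mu(u)}{\mu(s)}$ |
| $u\ge s$ | $\dfrac{r(u)-r(s)}{1-\mu(s)}$ | $\dfrac{1-\mu(u)}{1-\mu(s)}$ |

*Table 1. Costs and discount factors.*

Stopping at $s$ costs
$$z(s)=\min\Big\{\frac{r(s)-1}{\mu(s)},\ \frac{\Gamma-r(s)}{1-\mu(s)}\Big\}.$$
Let $\delta^*(s)$ be the infimal cost of a finite walk $s=s_0,s_1,\dots,s_m$ with $m\ge0$:
$$\delta^*(s)=\inf\Big\{\sum_{i=1}^mD_{i-1}\,c(s_{i-1},s_i)+D_m\,z(s_m)\Big\},\qquad D_i=\prod_{l=1}^iD(s_{l-1},s_l).\tag{3.1}$$

**Theorem 3.1.** *The identified set for $P(Y(w)>t\mid G=1)$ is the interval $[\int\mu\,dF,\ \bar\theta(t)]$, where*
$$\bar\theta(t)=\int\mu\,dF+\int\mu(1-\mu)\,\delta^*\,dQ_S.\tag{3.2}$$
*The upper endpoint is attained by $\rho(s,y)=r(s)+\delta^*(s)(1\{y>t\}-\mu(s))$.*

**Remark 3.1.** When $\mu(u)\ne\mu(s)$, the cost of a step is $1-D(s,u)$ times the slope
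$$\frac{r(u)-r(s)}{\mu(u)-\mu(s)}.$$
This slope measures the change in selection per unit change in the predicted outcome. The worst-case bias at $s$ is thus governed by the smallest discounted average of slopes reachable from $s$. A small slope in one neighborhood can tighten the bound far from it.

Inverting (3.2) in $t$ bounds the quantiles. Integrating it bounds the mean, and this bound is sharp under a weaker form of monotone selection.

**Corollary 3.1.** *Suppose that $Y(w)\in[0,1]$ and that the conditions on $\mu_t$ hold for all $t\in(0,1)$. Impose Assumption 2.3 only on each indicator $1\{Y(w)>t\}$, in place of $Y(w)$. Then the identified set for $\theta$ is $[\theta^{\rm LU},\ \int_0^1\bar\theta(t)\,dt]$.*

The next result says when the bounds collapse.

**Corollary 3.2.** *Suppose that $\mathcal S$ is open, that $r$ and $\mu$ are continuously differentiable, that $\partial_j\mu>0$ for all $j$, and that $1<r<\Gamma$. Then $P(Y(w)>t\mid G=1)$ is point identified if and only if*
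$$\min_j\partial_jr(s)=0\quad\text{for every }s.\tag{3.3}$$
*If these conditions hold for every $t$ with $0<\mu_t<1$, then the data and Assumptions 2.1 to 2.3 imply latent unconfoundedness in arm $w$ if and only if (3.3) holds.*

Latent unconfoundedness can therefore be verified, given the sign restriction. At each point, some short-term outcome must predict the long-term outcome without predicting selection. The researcher need not know which one, and it may vary from point to point.

### 3.2. One Short-Term Outcome

Let $d=1$ and let $\mu$ be strictly increasing. For $u<v$, draw the line through $(\mu(u),r(u))$ and $(\mu(v),r(v))$. Let $a(u,v)$ and $b(u,v)$ be its heights at $0$ and $1$. Define
$$A(s)=1\vee\sup_{u<v\le s}a(u,v),\qquad B(s)=\Gamma\wedge\inf_{s\le u<v}b(u,v),$$
where a supremum or infimum over an empty set is ignored.

**Theorem 3.2.** *In this case $\delta^*=\min\{(r-A)/\mu,\ (B-r)/(1-\mu)\}$, and*
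$$\bar\theta(t)=\int\min\big\{B\mu,\ r-A(1-\mu)\big\}\,dQ_S.\tag{3.4}$$

**Remark 3.2.** Setting $A=1$ and $B=\infty$ in (3.4) gives the worst-case bound. The experiment replaces these constants with functions determined by the data.

For example, let $\Gamma=\infty$, let $Y$ be binary, and let $S$ take three values, each of $Q_S$-mass $1/8$. Take $\mu=(1/4,1/2,3/4)$ and $r=(2,2,4)$. The identified set is $[9/16,10/16]$. Monotonicity in $y$ alone gives $[9/16,13/16]$. The three points $(\mu,r)$ are not collinear, so no weight depending on $y$ alone reproduces the data.

### 3.3. Coefficient Stability

Researchers often judge an estimate by how little it moves when a predictive variable is added. The next result relates that practice to our bounds. It does not need Assumption 2.4. Let $R^2$ be the share of the variance of $Y$ explained by $S$ among observational units in arm $w$. A subscript $-j$ means that $S_j$ is omitted.

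**Theorem 3.3.** *Let $\Gamma=\infty$. Suppose that $Q$ has mass $\pi$ and is proportional to a nondegenerate law with $S\sim N(0,\Sigma)$ and $Y\mid S\sim N(\beta'S,\sigma^2)$. Suppose that*
$$F=\pi N(0,\Sigma)+(1-\pi)N(\Sigma\gamma,\Sigma),\qquad\gamma\ge0,$$
*and that some $\beta_j$ is positive. Then $\Theta=[\theta^{\rm LU},\theta^{\rm LU}+\Delta]$, where*
$$\Delta=(1-\pi)\sigma^2\min_{j:\beta_j>0}\frac{\gamma_j}{\beta_j}=\min_{j:\beta_j>0}\ (\theta^{\rm LU}-\theta^{\rm LU}_{-j})\,\frac{1-R^2}{R^2-R^2_{-j}}.\tag{3.5}$$

Each term in the last minimum has the form of Oster's (2019) approximate adjustment, with equal selection and a maximal $R^2$ of one. Outside this case, the formula need not be sharp. In Remark 3.2 it gives the upper endpoint $14/16$.

**Remark 3.3.** The results extend to two other designs. First, let $S$ be pretreatment covariates and $F$ their population law. The theorems then bound treatment effects in an ordinary observational study.

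Second, suppose that no observational unit is treated, and that the likelihood ratio $\ell$ of $(S(1),Y(1))$ to $(S(0),Y(0))$ is increasing. Let $Q$ be half the observational law and $F$ the equal mixture of the experimental arms. Then $1+\ell$ ranges over $\mathcal R$, with $\Gamma=\infty$. The inner endpoint corresponds to the surrogate index estimand of Athey, Chetty, Imbens and Kang (2020).

## 4. Inference

Suppose that $\mathcal S\subset[0,1]^d$, $\mathcal Y\subset[0,1]$ and $\Gamma<\infty$. We observe independent random samples of $n$ observational units and of $n$ units in each experimental arm. Let $Q_n$ and $F_n$ be the empirical versions of $Q$ and $F$. Intervals for $\tau_1$ follow by combining intervals for the two arms.

### 4.1. A Finite-Sample Confidence Interval

Fix $\alpha\in(0,1)$ and put $\lambda=\log(20n/\alpha)$. For each $k\ge0$ with $2^{kd}\le n$, partition $[0,1]^d$ into dyadic cubes $I$ of side $2^{-k}$. Let $\mathcal R_{n,k}$ be the set of increasing functions $\rho:[0,1]^{d+1}\to[1,\Gamma]$ that depend on $s$ only through its cube and satisfy
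$$\Big|\Big(\int_{s\in I}\rho\,dQ_n\Big)^{1/2}-F_n(I)^{1/2}\Big|\le2\sqrt{\Gamma\lambda/n}\quad\text{for every }I.\tag{4.1}$$
Define
$$C_n=\bigcap_k\Big\{x\in[0,1]:\ \Big|x-\int y\rho\,dQ_n\Big|\le\Gamma\sqrt{\lambda/n}\ \text{ for some }\rho\in\mathcal R_{n,k}\Big\}.$$
Each set in the intersection is an interval, computed by two linear programs with at most $n^2$ variables. Intersecting over scales follows an idea of Dümbgen and Spokoiny (2001).

The *excess* of a set $C$ is $e(C)=\sup_{x\in C}\operatorname{dist}(x,\Theta)$, or zero if $C$ is empty. For $\kappa\in(0,1]$ and $L>1$, let $\mathcal P_\kappa$ be the class of laws that satisfy Assumptions 2.1 to 2.4 and the following conditions.

- $\mathcal S=(0,1)^d$, $\nu$ is a probability measure, and the density $f$ of $Q$ lies in $[1/L,L]$.
- The functions $r$ and $f(\cdot,y)$ have first derivatives bounded by $L$ and $\kappa$-Hölder with constant $L$.
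- One of the following holds:
  - (a) $1+1/L\le r\le\Gamma-1/L$, and $\partial_jr\ge1/L$ for all $j$;
  - (b) $\mathcal Y=\{0,1\}$, $1/L\le\mu\le1-1/L$, and $\partial_j\mu\ge1/L$ for all $j$.

Case (b) allows the point-identified laws of Corollary 3.2.

**Theorem 4.1.** *Under Assumptions 2.1 to 2.4:*

1. *$P(\Theta\subset C_n)\ge1-\alpha$ for every $n$.*
2. *$e(C_n)\to0$ almost surely.*
3. *At every law in $\mathcal P_\kappa$, with probability at least $1-1/n$,*
$$e(C_n)\le C\,(\lambda/n)^{\kappa/(2\kappa+2+d)},$$
*where $C$ depends only on $(d,\kappa,L,\Gamma)$.*

The first two parts require no smoothness, and the interval does not use $\kappa$ or $L$.

**Corollary 4.1.** *Let $\mathcal J$ be a family of nonempty subsets of the short-term outcomes, where $d$ may exceed $n$. Compute $C_n$ for each $J\in\mathcal J$ with $\alpha/|\mathcal J|$ in place of $\alpha$, and intersect the results. The intersection contains $\Theta$ with probability at least $1-\alpha$. If the margin indexed by $J$ lies in $\mathcal P_\kappa$, then with probability at least $1-1/n$ the intersection lies within*
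$$C\,\{\log(20n|\mathcal J|/\alpha)/n\}^{\kappa/(2\kappa+2+|J|)}$$
*of $\Theta_J$, where $C$ depends only on $(|J|,\kappa,L,\Gamma)$.*

Searching over all subsets of a bounded size therefore costs only a logarithm of $d$.

### 4.2. Optimality

**Theorem 4.2.** *Let $\Gamma\ge3$, and let $L$ be sufficiently large given $d$ and $\kappa$. There is $c>0$ with the following property. If $\tilde C_n$ contains $\theta$ with probability at least $1-\alpha$ at every law in $\mathcal P_\kappa$, then*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_\kappa}\ P\Big(e(\tilde C_n)\ge c\,(\log n/n)^{\kappa/(2\kappa+2+d)}\Big)\ge1-\alpha.$$
*No estimator of $\max\Theta$ converges at a faster rate uniformly over $\mathcal P_\kappa$.*

The two endpoints thus behave differently. The inner one has the influence function derived by Chen and Ritzwoller (2021). The outer one has the minimax rate of a derivative in the supremum norm.

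## 5. Conclusion

Under monotone selection, a short-term experiment both corrects an observational estimate and limits the bias that remains. We have computed that limit, shown when it is zero, and given a rate-optimal interval that permits selection among many short-term outcomes.

Three limitations remain. For the mean of a general nonbinary outcome under the full Assumption 2.3, the sharp bound (2.1) is variational. Sharpness is relative to monotone selection, so a more specific model of the confounder may give narrower bounds. Finally, the inference results do not cover continuous covariates that enter selection without a sign restriction.

## APPENDIX A: PROOFS

### A.1. Proof of Theorem 2.1

*Compatible laws.* Let $P_w$ be the law of $(S(w),Y(w))$ given $G=1$. By Assumptions 2.1 and 2.2, its $S$-marginal is $F$. Also $Q=q_wP_w$. Hence $P_w=\rho Q$ with $\rho=1/q_w\in\mathcal R$.

Conversely, take such a weight $\rho^w$ in each arm. Let $Q^w$ be the corresponding observed measure and $\pi_w$ its mass. In the observational population, draw $W=w$ with probability $\pi_w$. Given $W=w$, draw $(S(w),Y(w))$ from $Q^w/\pi_w$. Independently draw the other arm's outcomes from $(\rho^{1-w}-1)Q^{1-w}/\pi_w$, which is a probability measure. Then $P_w=\rho^wQ^w$ and $q_w=1/\rho^w$. Give the experimental population the same law of potential outcomes and randomize treatment. This reproduces the data and satisfies Assumptions 2.1 to 2.3.

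If $\rho\in\mathcal R$, then $r=\mathbb E_Q[\rho\mid S]$ lies in $[1,\Gamma]$ and is increasing by (P2). If $r$ has these properties, then $\rho(s,y)=r(s)$ belongs to $\mathcal R$.

*Endpoints.* The set $\mathcal R$ is convex, so $\Theta$ is an interval. Increasing functions of one real variable have nonnegative covariance. Therefore $\mathbb E_Q[Y\rho\mid S]\ge\mathbb E_Q[Y\mid S]\,r(S)$, with equality when $\rho=r$. This gives the minimum.

Let $\Gamma<\infty$, and let $\mathcal M\subset L^2(Q)$ be the set of increasing Borel functions with values in $[1,\Gamma]$. It is bounded and convex. It is closed, because the limit inferior of an almost everywhere convergent subsequence is increasing and Borel. Hence $\mathcal M$ is weakly compact. Since $\mathcal M$ is uniformly bounded, integration against any element of $L^1(Q)$ is weakly continuous on it. Now
$$\max\Theta=\max_{\rho\in\mathcal M}\ \inf_\varphi\Big\{\int\varphi\,dF+\int(y-\varphi)\rho\,dQ\Big\},$$
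because the infimum is $-\infty$ unless $\rho\in\mathcal R$. Sion's minimax theorem allows us to exchange the two operations. Writing $\rho=1+\int_1^\Gamma1\{\rho>x\}\,dx$ evaluates the resulting inner maximum and gives (2.1).

*Nesting.* By (P1) and (P2), averaging a weight for $J'$ given $(S_J,Y)$ yields an increasing weight for $J$. It has the required marginal and gives the same mean. ∎

### A.2. Proof of Theorem 3.1

Call $\delta:\mathcal S\to[0,\infty)$ *admissible* if
$$\rho_0=r-\mu\delta\quad\text{and}\quad\rho_1=r+(1-\mu)\delta$$
are increasing, with $\rho_0\ge1$ and $\rho_1\le\Gamma$.

*Admissible functions give weights.* For $u\le v$,
$$r(v)-r(u)-\delta(u)\{\mu(v)-\mu(u)\}=\{1-\mu(v)\}\{\rho_0(v)-\rho_0(u)\}+\mu(v)\{\rho_1(v)-\rho_1(u)\}.\tag{A.1}$$
The identity also holds with $\delta(v)$ on the left and weights $1-\mu(u)$ and $\mu(u)$ on the right. Both terms on the right are nonnegative. Thus, if $\mu(u)<\mu(v)$,
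$$\max\{\delta(u),\delta(v)\}\le\frac{r(v)-r(u)}{\mu(v)-\mu(u)}.\tag{A.2}$$

The function $\delta\le z$ is locally bounded. So (A.1) shows that $\rho_i(v)-\rho_i(u)\to0$ for $i=0,1$ when $u\le v$ approach a common point. If $s_n\to s$, comparing both points with $s\wedge s_n$ shows that $\rho_0$ and $\rho_1$ are continuous, and hence Borel. It follows that $\rho=r+\delta(1\{y>t\}-\mu)$ belongs to $\mathcal R$, and
$$\int_{y>t}\rho\,dQ=\int\mu\,dF+\int\mu(1-\mu)\delta\,dQ_S.\tag{A.3}$$

*Weights give admissible functions.* Let $\rho\in\mathcal R$. Let $\rho_0(s)$ and $\rho_1(s)$ be its $Q$-averages given $\{S=s,Y\le t\}$ and $\{S=s,Y>t\}$. They are increasing by (P2), satisfy $1\le\rho_0\le\rho_1\le\Gamma$, and obey
$$(1-\mu)\rho_0+\mu\rho_1=r\quad\text{almost everywhere}.\tag{A.4}$$

Let $e$ have ones in the continuous coordinates and zeros elsewhere. Put $\rho_i^+(s)=\lim_{\epsilon\downarrow0}\rho_i(s+\epsilon e)$. These functions are increasing and satisfy the same inequalities. For small $\epsilon$, the box between $s+\epsilon e$ and $s+2\epsilon e$ has positive measure, so it contains a point where (A.4) holds. Letting $\epsilon\downarrow0$ shows that $(\rho_0^+,\rho_1^+)$ satisfies (A.4) everywhere. Since $\rho_i^+\ge\rho_i$ and $0<\mu<1$, the two pairs agree almost everywhere. Hence $\delta=\rho_1^+-\rho_0^+$ is admissible, and (A.3) holds.

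*The largest admissible function.* By Table 1, $\delta$ is admissible exactly when $0\le\delta\le z$ and
$$\delta(s)\le c(s,u)+D(s,u)\delta(u)\quad\text{for all comparable }s,u.\tag{A.5}$$
We solve this system along paths, as is standard for inequalities in two variables (Aspvall and Shiloach, 1980). Iterating (A.5) along any walk gives $\delta\le\delta^*$.

Conversely, $\delta^*\ge0$ because all costs are nonnegative, and $\delta^*\le z$ by taking $m=0$. Adding an initial step to a walk from $u$ shows that $\delta^*$ satisfies (A.5). Thus $\delta^*$ is the largest admissible function. Its multiples $x\delta^*$ with $x\in[0,1]$ are also admissible, and (A.3) completes the proof. ∎

### A.3. Proofs of Corollaries 3.1 and 3.2

*Corollary 3.1.* The argument of Section A.2 applies to each indicator. Integrating over $t$ gives the bounds.

For attainment, let $(\rho_0^t,\rho_1^t)$ be the extremal pair at $t$, and put $g_t=\mu_t\rho_1^t$. Let $t'<t$. Averaging the extremal weight for $t$ on either side of $t'$ gives an admissible function for $t'$. By maximality at $t'$,
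$$g_{t'}\ge g_t+\rho_0^t(\mu_{t'}-\mu_t)\ge g_t+\mu_{t'}-\mu_t.$$
Hence $g_t-\mu_t$ decreases in $t$. It takes values in $[0,r-1]$. Its right limit in $t$ is therefore $r(s)-1$ times the survival function of a law $N_s$ on $[0,1]$.

In the construction of Section A.1, give the units with $W\ne w$ the measure $(r(s)-1)Q_S(ds)N_s(dy)$. At threshold $t$, the two weights are $(r-g_{t+})/(1-\mu_t)$ and $g_{t+}/\mu_t$. Since $\mu_t$ is right-continuous in $t$, these are pointwise limits of extremal pairs. They therefore satisfy the required inequalities. The mean is
$$\int_0^1\bar\theta(t+)\,dt=\int_0^1\bar\theta(t)\,dt.$$
Mixing this law with $rQ$ gives every intermediate value.

*Corollary 3.2.* By (A.2), $\delta^*\le\min_j\partial_jr/\partial_j\mu$. So (3.3) implies $\delta^*=0$. If this holds at every threshold, each compatible law has the same conditional distribution of $Y$ given $S$ as $Q$. That is latent unconfoundedness.

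If (3.3) fails, all partial derivatives of $r$ are positive on some open ball. A sufficiently small, smooth, nonnegative bump supported in that ball is then admissible. By (A.3), it changes the probability and violates latent unconfoundedness. ∎

### A.4. Proof of Theorem 3.2

Let $\delta^\circ$ denote the proposed minimum, and let $\rho_0^\circ,\rho_1^\circ$ be its associated functions.

*Upper bound.* Let $\delta$ be admissible. By (A.2), $\rho_0(s)\ge\rho_0(v)\ge a(u,v)$ for $u<v\le s$. Likewise, $\rho_1(s)\le\rho_1(u)\le b(u,v)$ for $s\le u<v$. Thus $\rho_0\ge A$ and $\rho_1\le B$, which says that $\delta\le\delta^\circ$.

*Admissibility.* Since $r$ is increasing, $A\le r\le B$, and so $\delta^\circ\ge0$. By construction, $\rho_0^\circ\ge A\ge1$ and $\rho_1^\circ\le B\le\Gamma$. At each point, either $\rho_0^\circ=A$ or $\rho_1^\circ=B$.

Fix $s<s'$. We show that $\rho_0^\circ(s)\le\rho_0^\circ(s')$. This is immediate if $\rho_0^\circ(s)=A(s)$, because $A$ is increasing.

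Otherwise $\rho_1^\circ(s)=B(s)$. Let $\ell$ be the line with heights $\rho_0^\circ(s)$ at $0$ and $B(s)$ at $1$. It passes through $(\mu(s),r(s))$. Since $b(s,v)\ge B(s)$, every point $(\mu(v),r(v))$ with $v>s$ lies on or above $\ell$. Consider a line through such a point with $v\le s'$, whose height at $1$ is at most $B(s)+\epsilon$. Its height at $0$ is at least
$$\rho_0^\circ(s)-\epsilon\,\frac{\mu(s')}{1-\mu(s')}.\tag{A.6}$$

Next, $b(u,v)$ is the difference quotient of $r/(1-\mu)$ with respect to $1/(1-\mu)$. For $u<s'<v$, it is therefore a weighted average of $b(u,s')$ and $b(s',v)$. Consequently,
$$B(s)=B(s')\wedge\inf_{s\le u<v\le s'}b(u,v).$$
There are two cases.

- If $B(s)=B(s')$, apply (A.6) with $\epsilon=0$ to the line with heights $\rho_0^\circ(s')$ and $\rho_1^\circ(s')\le B(s')$.
- Otherwise, for each $\epsilon>0$, choose $s\le u<v\le s'$ with $b(u,v)\le B(s)+\epsilon$. Apply (A.6) to this chord and let $\epsilon\downarrow0$. This gives $A(s')\ge\rho_0^\circ(s)$.

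In both cases $\rho_0^\circ(s')\ge\rho_0^\circ(s)$.

The argument does not use the particular values of the limits $1$ and $\Gamma$. Applying it after the reflection $(s,\mu,r,1,\Gamma)\mapsto(-s,1-\mu,-r,-\Gamma,-1)$ shows that $\rho_1^\circ$ is increasing. So $\delta^\circ$ is admissible and equals $\delta^*$. Finally, $\mu\rho_1^\circ=\min\{B\mu,\ r-A(1-\mu)\}$, which gives (3.4). ∎

### A.5. Proof of Theorem 3.3

The lower bound follows as in Section A.1. For the upper bound, let
$$\xi_j=(\Sigma^{-1}s)_j-\beta_j(y-\beta's)/\sigma^2.$$
This is minus the derivative in $s_j$ of the log density of $Q$. Given $(s_{-j},y)$, it has mean zero and increases in $s_j$. So any $\rho\in\mathcal R$ with finite mean $\theta$ satisfies
$$0\le\int\rho\,\xi_j\,dQ=(1-\pi)\gamma_j-\beta_j(\theta-\theta^{\rm LU})/\sigma^2.$$

For attainment, note that $r(s)-1$ is proportional to $\exp(\gamma's)$. The weight
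$$\rho(s,y)=1+(r(s)-1)\exp\{x(y-\beta's)-x^2\sigma^2/2\}$$
has conditional mean $r$. It is increasing when $0\le x\le\min_{j:\beta_j>0}\gamma_j/\beta_j$, and it gives the mean $\theta^{\rm LU}+(1-\pi)\sigma^2x$.

Finally, let $v_j=1/(\Sigma^{-1})_{jj}$. Then
$$\mathbb E_Q[Y\mid S]-\mathbb E_Q[Y\mid S_{-j}]=\beta_jv_j(\Sigma^{-1}S)_j.$$
Its mean under $F$ is $\theta^{\rm LU}-\theta^{\rm LU}_{-j}=(1-\pi)\beta_jv_j\gamma_j$. Its variance under $Q/\pi$ is $\beta_j^2v_j$, so $(1-R^2)/(R^2-R^2_{-j})=\sigma^2/(\beta_j^2v_j)$. Multiplying gives (3.5). ∎

### A.6. Proofs of Theorem 4.1 and Corollary 4.1

*Coverage.* Let $\bar Z$ be the mean of $n$ independent copies of $Z\in[0,\Gamma]$. The Chernoff–Hoeffding bound and the inequality $\mathrm{KL}(p\,\|\,p')\ge(\sqrt p-\sqrt{p'})^2$ for Bernoulli laws give
$$P\Big(\big|\sqrt{\bar Z}-\sqrt{\mathbb EZ}\big|>\sqrt{\Gamma\lambda/n}\Big)\le2e^{-\lambda}.\tag{A.7}$$

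Fix $\rho\in\mathcal R$. At level $k$, set $\bar\rho(I,y)=\mathbb E_Q[\rho\mid S\in I,Y=y]$. By (P2), this is increasing where defined. Extend it to other arguments by taking the supremum of $1$ and all values below. It satisfies
$$\int_{s\in I}\bar\rho\,dQ=F(I),\qquad\int y\bar\rho\,dQ=\int y\rho\,dQ.$$
Apply (A.7) to both terms of (4.1), and Hoeffding's inequality to $\int y\bar\rho\,dQ_n$. There are at most $2n$ cubes in all and at most $n$ levels. So $\int y\rho\,dQ\in C_n$ except with probability $10ne^{-\lambda}=\alpha/2$. Applying this to both endpoints of $\Theta$ proves part 1.

*Consistency.* On each cube, $\rho$ and $y\rho$ are bounded increasing functions of $y$. They are thus mixtures of indicators of half-lines. By the Glivenko–Cantelli theorem, their empirical integrals converge uniformly at every fixed level, almost surely.

Let $x$ be a limit point of a sequence $x_n\in C_n$. For each $k\ge1$, there is then a function $\rho^k\in\mathcal M$ with
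$$\sum_I\Big|\int_{s\in I}\rho^k\,dQ-F(I)\Big|+\Big|\int y\rho^k\,dQ-x\Big|\le1/k,$$
where the sum is over the cubes of level $k$. A weak limit point of $(\rho^k)$ matches $F$ on all dyadic cubes. It belongs to $\mathcal R$ and gives the mean $x$. Thus $x\in\Theta$, proving part 2.

*Reduction to a grid.* For part 3, all implied constants depend only on $(d,\kappa,L,\Gamma)$. Choose a dyadic side length $h$ between $(\lambda/n)^{1/(d+2+2\kappa)}$ and twice that value. We may suppose that $h$ is small, since $e(C_n)\le1$. Note that $nh^d\ge\lambda$.

With probability at least $1-1/n$, every cube of this level satisfies
$$|F_n(I)-F(I)|+\sup_H|(Q_n-Q)(I\times H)|=O\big(\sqrt{h^d\lambda/n}\big)=O(h^{d+1+\kappa}),$$
where $H$ ranges over half-lines. To see this, apply (A.7) with $3\lambda$ to the two sample counts in $I$. Then apply the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on the observational count. The total failure probability is at most $6ne^{-3\lambda}$.

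On this event, take any $\rho\in\mathcal R_{n,k}$ at this level. By (4.1) and the half-line representation,
$$\int_{s\in I}\rho\,dQ-F(I)=O(h^{d+1+\kappa}),\qquad\int y\rho\,d(Q_n-Q)=O(h^{1+\kappa}).\tag{A.8}$$
It suffices to find $\rho'\in\mathcal R$ within $O(h^\kappa)$ of $\rho$ in $L^1(Q)$.

*Interpolation.* For each $y$, interpolate $\rho(\cdot,y)$ multilinearly between the cube centers. This gives an increasing function $\rho^\circ(u,y)$ for $u\in[h/2,1-h/2]^d$. Put
$$\Phi(u,s)=\int\rho^\circ(u,y)f(y\mid s)\,d\nu(y).$$
The conditional density $f(y\mid s)$ is at least $L^{-2}$, and its derivatives in $s$ are uniformly bounded and $\kappa$-Hölder. The midpoint rule applied to (A.8) gives $\Phi(x,x)=r(x)+O(h^{1+\kappa})$ at each center $x$. For adjacent centers $x$ and $x'=x+he_j$, it follows that
$$\int\{\rho^\circ(x',y)-\rho^\circ(x,y)\}f(y\mid x')\,d\nu=r(x')-r(x)-\{\Phi(x,x')-\Phi(x,x)\}+O(h^{1+\kappa}).\tag{A.9}$$
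The right side is $O(h)$ and the integrand is nonnegative. Hence $u\mapsto\rho^\circ(u,\cdot)$ is Lipschitz into $L^1(\nu)$, with a bounded constant.

Let $u$ and $s$ be within $O(h)$ of $x$. Replacing $f(y\mid x')$ by $f(y\mid s)$ changes the left side of (A.9) by $O(h^2)$. The right side equals
$$h\{\partial_jr(s)-\partial_{s_j}\Phi(u,s)\}+O(h^{1+\kappa}).$$
On each interpolation box, $\partial_{u_j}\rho^\circ$ is a convex combination of the difference quotients along the edges in direction $j$. Therefore
$$\partial_{u_j}\Phi(u,s)+\partial_{s_j}\Phi(u,s)=\partial_jr(s)+O(h^\kappa).$$

Define $T(s)=(h/2)\mathbf 1+(1-h)s$ and $\tilde\rho(s,y)=\rho^\circ(T(s),y)$. This function is increasing, takes values in $[1,\Gamma]$, and is within $O(h)$ of $\rho$ in $L^1(Q)$. Its conditional mean $\tilde r(s)=\Phi(T(s),s)$ is continuous and piecewise continuously differentiable. For a constant $C_1$,
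$$|r-\tilde r|\le C_1h^\kappa,\qquad|\partial_j(r-\tilde r)|\le C_1h^\kappa.\tag{A.10}$$

*Correction.* Put $\zeta=LC_1h^\kappa$, which is less than one for small $h$.

In case (a), let
$$g=\zeta r+(1-\zeta)(r-\tilde r),\qquad\rho'=(1-\zeta)\tilde\rho+g.$$
By (A.10), $g$ is increasing and lies in $[\zeta,\zeta\Gamma]$. The conditional mean of $\rho'$ is $r$, so $\rho'\in\mathcal R$.

In case (b), let $\delta=(\tilde\rho(\cdot,1)-\tilde\rho(\cdot,0)-\zeta)_+$. Then
$$r-\mu\delta=\min\{r,\ \tilde\rho(\cdot,0)+r-\tilde r+\zeta\mu\},$$
$$r+(1-\mu)\delta=\max\{r,\ \tilde\rho(\cdot,1)+r-\tilde r-\zeta(1-\mu)\}.$$
By (A.10), both are increasing, the first is at least $1$, and the second is at most $\Gamma$. So $\delta$ is admissible and defines $\rho'\in\mathcal R$.

In both cases $\rho'-\tilde\rho=O(h^\kappa)$ uniformly. This proves part 3.

*Corollary 4.1.* By (P1) and (P2), each margin satisfies Assumptions 2.1 to 2.4. By Theorem 2.1, $\Theta\subset\Theta_J$. Apply parts 1 and 3 to each margin and use a union bound for coverage. ∎

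### A.7. Proof of Theorem 4.2

*Base law.* Let $\nu$ be uniform on $\{0,1\}$ and set
$$f(s,y)=\tfrac12\prod_{j=1}^d\{1+(y-\tfrac12)(2s_j-1)\}.$$
This density is affiliated and has mass $1/2$. The function $\mu$ is smooth and bounded away from $0$ and $1$, and its partial derivatives are positive and bounded away from zero. Take the true weight to be $3/2+y$. Then
$$r^0=3/2+\mu,\qquad\theta^0=\int\{r^0\mu+\mu(1-\mu)\}\,dQ_S.$$
Let the other arm be the mirror image of this one, and keep it fixed throughout.

*Alternatives.* Choose a smooth function $\psi$ with compact support in $(0,1)^d$, integral zero, and value $-1$ at the center. Let $h=(\log n/n)^{1/(d+2+2\kappa)}$. Choose $M\asymp h^{-d}$ disjoint cubes of side $h$ in $[1/4,1/2]^d$, with lower corners $x_i$. For a small fixed $\epsilon\in(0,1]$, keep $Q$ unchanged and set
$$r^i(s)=r^0(s)+\epsilon h^{1+\kappa}\,\psi((s-x_i)/h)/f_S(s),$$
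where $f_S$ is the density of $Q_S$. For large $n$, $r^i$ is increasing. Taking it as the true weight gives a law in $\mathcal P_\kappa$ when $L$ is large. The base law also belongs to $\mathcal P_\kappa$.

*Separation.* Let $\delta$ be admissible for $r^i$. Below, $c_1,c_2,c_3$ are positive constants.

Applying (A.2) to nearby points gives $\delta\le1$ outside the closed $i$th cube. Applying it with $v=(3/4)\mathbf 1$ gives $\delta\le1+O(h^{1+\kappa})$ inside that cube. Applying it to $x_i$ and the center of the cube gives
$$\delta(x_i)\le1-c_1\epsilon h^\kappa.$$
Wherever the perturbation vanishes, $\rho_0=3/2+(1-\delta)\mu$. Since $\rho_0$ is increasing, it follows that $\delta\le1-c_2\epsilon h^\kappa$ throughout $(1/2,1)^d$. By (A.3), under alternative $i$ and for large $n$,
$$\max\Theta\le\theta^0-c_3\epsilon h^\kappa.\tag{A.11}$$

*Indistinguishability.* Only one experimental arm has a different observed law. Let $\Lambda_i$ be the likelihood ratio of alternative $i$ to the base law. The perturbations have disjoint supports and integral zero. So, under the base law, $\mathbb E[\Lambda_i\Lambda_{i'}]=1$ for $i\ne i'$, and
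$$\mathbb E[\Lambda_i^2]\le\exp(C\epsilon^2nh^{d+2+2\kappa})=n^{C\epsilon^2}.$$
The chi-squared divergence of the uniform mixture of alternatives from the base law is therefore at most $n^{C\epsilon^2}/M$. This tends to zero if $\epsilon$ is small.

Under the base law, $\tilde C_n$ contains $\theta^0$ with probability at least $1-\alpha$. Under some alternative, it must then do so with probability at least $1-\alpha-o(1)$. By (A.11), its excess on that event is at least $c_3\epsilon h^\kappa$.

Finally, $\max\Theta\ge\theta^0$ at the base law. By (A.11), an estimator of $\max\Theta$ with uniform error $o_P(h^\kappa)$ would distinguish the base law from the mixture, which is impossible. ∎
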